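\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}

\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\CC{\mathbb{C}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Pinf}{P_{\infty}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Floquet-Type Representation\\ of Riccati Exponential Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a controllable and observable time-invariant model, Bishop and Del Moral showed that the transition matrix along a positive semi-definite Riccati flow is a matrix exponential times an explicit, uniformly bounded factor. This article gives a shorter proof. The formula is obtained by one integration, valid for every global symmetric solution. The positivity behind the uniform bounds then follows by applying the same formula to a solution started just outside the positive cone. No Lyapunov equation and no second steady state is needed. We recover both quantitative estimates, one in a sharper form, after correcting a misprint in its constant. In a second part, the argument is combined with the classical convergence theorem for Riccati flows to treat stabilisable and detectable models. There the factor is bounded uniformly in time and grows at most like the square root of the norm of the initial condition.
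\end{abstract}

\section{Introduction}

Our purpose is to simplify the proof of the main theorem of Bishop and Del Moral \cite{BDM}. That theorem consists of an identity and two estimates. We prove the identity first, and then use it to produce the matrix inequality on which the estimates depend.

\subsection{Notation}

Let $\Sa_r$ be the space of real symmetric $(r\times r)$-matrices, with the Loewner order, and let $\Sa_r^0$ be its positive semi-definite cone. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\Vert\cdot\Vert$ the spectral norm, and $\lmin(\cdot)$ the least eigenvalue of a symmetric matrix.

\subsection{The Riccati Flow and Its Exponential Semigroup}\label{sec-model}

Fix $A\in\RR^{r\times r}$ and $R,S\in\Sa_r^0$. For $Q\in\Sa_r$, let $\phi_t(Q)=P_t$ be the maximal solution of
\begin{equation}\label{ric}
\partial_tP_t=\Lambda(P_t):=AP_t+P_tA'+R-P_tSP_t,\qquad P_0=Q.
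\end{equation}
Call $Q$ \emph{admissible} if this solution exists for all $t\geq0$. In that case the exponential semigroup is defined by
\[
\partial_tE_{s,t}(Q)=(A-\phi_t(Q)S)\,E_{s,t}(Q),\qquad E_{s,s}(Q)=I,\qquad E_t(Q):=E_{0,t}(Q).
\]
These matrices are invertible, being transition matrices of a linear equation. Except in Section~\ref{sec-app} and the Appendix, we assume that
\begin{equation}\label{H}
(A,R^{1/2})\ \text{is controllable and}\ (A,S^{1/2})\ \text{is observable.}\tag{H}
\end{equation}
As in \cite{BDM}, two classical facts are part of the setting \cite{Bucy,LR}. Every $Q\in\Sa_r^0$ is admissible. Under \eqref{H} there is a unique $\Pinf>0$ such that
\begin{equation}\label{care}
\Lambda(\Pinf)=0\qquad\text{and}\qquad B:=A-\Pinf S\quad\text{is Hurwitz.}
\end{equation}
The proof of the main theorem uses no other result on Riccati equations.

\subsection{Some History and Related Formulae}

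Relations between two solutions of one Riccati equation are classical \cite{Reid}. In filtering they appear as the change-of-initial-condition formulae of scattering theory \cite{LKF} and of the partitioning method \cite{Lainiotis}, and identity \eqref{floquet} below belongs to this family. Closed forms built on $\Pinf$ and the closed-loop Gramian were used by Callier, Winkin and Willems \cite{CWW} to study convergence; see also Prach, Tekinalp and Bernstein \cite{PTB}.

The Floquet interpretation and the explicit estimates considered here are due to Bishop and Del Moral \cite{BDM}. Del Moral and Horton applied them to Feynman-Kac semigroups \cite{DH1}, and established a discrete-time version together with a duality formula for Riccati maps \cite{DH2}.

The link between existence of a Riccati solution and a Gramian inequality is also known. It is a form of Jacobi's conjugate point condition; see \cite{Reid}, and \cite[Lemma 2]{LT} for a recent statement. Bucy and Rodriguez-Canabal \cite{BRC} showed that there is a negative definite steady state and that it induces a cone of global existence. We use this link in the opposite direction: global existence slightly outside $\Sa_r^0$ holds by continuity, and we deduce the Gramian inequality from it.

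\subsection{The Floquet Form}

In Floquet theory, the fundamental matrix of a periodic linear system is written as a matrix exponential up to a bounded invertible factor. The following result of \cite{BDM} is an analogue for the coefficient $A-\phi_t(Q)S$.

\begin{theo}[Floquet-type representation]\label{theo-intro}
Assume \eqref{H}. For each $Q\in\Sa_r^0$ there are invertible matrices $\CC_t(Q)$, $t\geq0$, affine in $Q$, such that
\begin{equation}\label{floquet}
E_t(Q)=e^{tB}\,\CC_t(Q)^{-1},
\end{equation}
with $\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert<\infty$ and $\CC_t(\Pinf)=I$.
\end{theo}

The quantitative version is Theorem~\ref{theo-main}. The proof in \cite[Section 4]{BDM} has three stages. It constructs a negative definite steady state by comparing two Lyapunov equations, one of them for $\Pinf^{-1}$. It then estimates $\CC_t(Q)^{-1}$ separately before and after a time $\delta$, and lets $\delta\to\infty$. Finally it proposes candidates for both $E_t(Q)$ and $\phi_t(Q)$, differentiates them, and appeals to uniqueness for \eqref{ric}.

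Here we integrate the derivative of $E_t(Q)^{-1}e^{tB}$. This finds $\CC_t(Q)$, proves \eqref{floquet}, and shows that $\CC_t(Q)$ is invertible, for every admissible $Q$. The main simplification is that invertibility at the single point $Q=-\epsilon I$ replaces the whole first stage. The estimates then come from the two expressions for $\CC_t(Q)^{-1}$ already used in \cite{BDM}, with no splitting of the time axis. The argument is given in Section~\ref{sec-proof}, and it is independent of the applications in Section~\ref{sec-app}.

\section{The Semigroup Formula and Its Uniform Estimates}

For $t\geq0$ and $Q\in\Sa_r$, set
\begin{equation}\label{defs}
\SS_t:=\int_0^te^{sB'}S\,e^{sB}\,ds\qquad\text{and}\qquad\CC_t(Q):=I+(Q-\Pinf)\,\SS_t.
\end{equation}
Since $B$ is Hurwitz, $\SS_t$ increases to a finite limit $\SS_\infty$. Under \eqref{H} we have $\SS_t>0$ for $t>0$ (Lemma~\ref{lem-pos}), and we put
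\[
\Pinf^-:=\Pinf-\SS_\infty^{-1}\qquad\text{and}\qquad\nu:=\lmin(-\Pinf^-).
\]
The matrices $\SS_t$, $\CC_t(Q)$ and $\Pinf^-$ are those of \cite[(2.1)--(2.3)]{BDM}. The last one is known to be the negative steady state, but for us it only serves to express the constants.

\begin{theo}\label{theo-main}
Assume \eqref{H}. Then $\nu>0$. For all $Q\in\Sa_r^0$ and $t\geq0$, the matrix $\CC_t(Q)$ in \eqref{defs} is invertible and \eqref{floquet} holds. Moreover, for every $\delta>0$,
\begin{align}
\sup_{t\geq\delta}\Vert\CC_t(Q)^{-1}\Vert&\ \leq\ \chi_\delta:=\left[\nu\,\lmin(\SS_\delta)\right]^{-1},\label{est-1}\\
\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert&\ \leq\ 1+\nu^{-1}\Vert Q-\Pinf\Vert\ \leq\ \chi(Q):=\nu^{-1}\left[\Vert\Pinf-\Pinf^-\Vert+\Vert Q-\Pinf\Vert\right].\label{est-2}
\end{align}
In particular, $\Vert E_t(Q)\Vert\leq\chi_\delta\Vert e^{tB}\Vert$ for $t\geq\delta$, and $\Vert E_t(Q)\Vert\leq\chi(Q)\Vert e^{tB}\Vert$ for $t\geq0$.
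\end{theo}

This contains Theorem~\ref{theo-intro}, and it is \cite[Theorem 2.1]{BDM} with one necessary correction. In the arXiv version of that theorem, the prefactor of $\chi(Q)$ is printed as $\Vert\Pinf^-\Vert^{-1}$. The proof given there yields $\Vert(\Pinf^-)^{-1}\Vert=\nu^{-1}$, which is the value used above.

\subsection{An Example on the Constants}

The bound with the printed prefactor is false in general. Take $A=\diag(1,-1)$, $R=3I$ and $S=I$. Then
\[
\Pinf=\diag(3,1),\qquad B=-2I,\qquad\SS_t=\tfrac14(1-e^{-4t})\,I,\qquad\Pinf^-=-\diag(1,3),\qquad\nu=1,
\]
and therefore
\[
\frac{\Vert E_t(0)\Vert}{\Vert e^{tB}\Vert}=\Vert\CC_t(0)^{-1}\Vert=\frac{4}{1+3e^{-4t}}\ \longrightarrow\ 4\qquad(t\to\infty).
\]
The printed prefactor would give the bound $(4+3)/3<4$. On the other hand, $1+\nu^{-1}\Vert\Pinf\Vert=4$, so the first inequality in \eqref{est-2} is an equality in this example.

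\section{Applications of the Argument: Stabilisable and Detectable Models}\label{sec-app}

Bishop and Del Moral ask, after \cite[Theorem 2.1]{BDM}, for an analogue of their theorem when
\begin{equation}\label{Hw}
(A,R^{1/2})\ \text{is stabilisable and}\ (A,S^{1/2})\ \text{is detectable.}\tag{H$'$}
\end{equation}
For this extension we quote a classical convergence theorem \cite{Kucera,KS}: under \eqref{Hw} there is a unique $\Pinf\in\Sa_r^0$ satisfying \eqref{care}, and $\phi_t(0)\to\Pinf$ as $t\to\infty$. The definitions \eqref{defs} still make sense, although $\Pinf$ and $\SS_\infty$ may now be singular.

\begin{cor}\label{cor-ext}
Assume \eqref{Hw}. There is $\epsilon>0$ such that $\SS_\infty\leq(\Pinf+\epsilon I)^{-1}$. For any such $\epsilon$, and all $Q\in\Sa_r^0$ and $t\geq0$, the matrix $\CC_t(Q)$ is invertible, \eqref{floquet} holds, and
\begin{equation}\label{est-3}
\Vert\CC_t(Q)^{-1}\Vert\ \leq\ 1+\min\left\{\frac{\Vert Q-\Pinf\Vert}{\epsilon}\,,\ \frac{\Vert\Pinf\Vert}{\epsilon}+\frac12\sqrt{\frac{\Vert Q\Vert}{\epsilon}}\,\right\}.
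\end{equation}
Under \eqref{H} one may take $\epsilon=\nu$.
\end{cor}

The derivation is in the Appendix. Qualitative convergence at this level of generality is well understood \cite{CWW}; the point of the corollary is the explicit dependence on $Q$. In particular, under \eqref{H} the linear growth in \eqref{est-2} improves to a square root.

Under \eqref{Hw} alone, the exponent $1/2$ cannot be lowered in general, and a bound independent of $Q$ such as \eqref{est-1} can fail. Take $A=-I$, $R=0$ and $S=\diag(1,0)$, so that $\Pinf=0$, $B=-I$, and $\SS_t=g_tS$ with $g_t=(1-e^{-2t})/2$. For $Q=vv'$ with $v=(1,n)'$ we have $\Vert Q\Vert=1+n^2$ and
\[
\CC_t(Q)^{-1}=\begin{pmatrix}1/(1+g_t)&0\\-ng_t/(1+g_t)&1\end{pmatrix}.
\]
For each fixed $t>0$, the norm of this matrix is of order $\Vert Q\Vert^{1/2}$ as $n\to\infty$.

\section{Proof of Theorem~\ref{theo-main}}\label{sec-proof}

Hypothesis \eqref{H} enters through \eqref{care} and through the following standard fact, whose proof we include for completeness.

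\begin{lem}\label{lem-pos}
Under \eqref{H}, we have $\SS_t>0$ and $\phi_t(0)>0$ for every $t>0$.
\end{lem}

\begin{proof}
If $x'\SS_tx=0$, then $x_s:=e^{sB}x$ satisfies $Sx_s=0$ on $[0,t]$. Hence $\partial_sx_s=Ax_s$ there, and $x=0$ by observability.

Next, let $P_s=\phi_s(0)$ and $y_s:=E_{s,t}(0)'x$, so that $\partial_sy_s=-A'y_s+SP_sy_s$ and $y_t=x$. By \eqref{ric},
\[
x'P_tx=\int_0^t\partial_s(y_s'P_sy_s)\,ds=\int_0^ty_s'\,(R+P_sSP_s)\,y_s\,ds\ \geq\ 0.
\]
If this vanishes, then $Ry_s=0$ and $SP_sy_s=0$ on $[0,t]$. Hence $\partial_sy_s=-A'y_s$, and $x=0$ by controllability.
\end{proof}

\noindent\textbf{Step 1: the formula, for every admissible $Q\in\Sa_r$.}
Write $E_t=E_t(Q)$ and $\Delta_t=\phi_t(Q)-\Pinf$. Subtracting $\Lambda(\Pinf)=0$ from \eqref{ric} gives
\[
\partial_t\Delta_t=(A-\phi_t(Q)S)\,\Delta_t+\Delta_tB',\qquad\text{so that}\qquad\Delta_t=E_t\,(Q-\Pinf)\,e^{tB'}.
\]
Since $B-(A-\phi_t(Q)S)=\Delta_tS$, it follows that
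\[
\partial_t\left(E_t^{-1}e^{tB}\right)=E_t^{-1}\Delta_t\,S\,e^{tB}=(Q-\Pinf)\,e^{tB'}S\,e^{tB}.
\]
Integration gives $E_t^{-1}e^{tB}=\CC_t(Q)$. Thus $\CC_t(Q)$ is invertible and \eqref{floquet} holds.

\medskip
\noindent\textbf{Step 2: the formula at $Q=-\epsilon I$ gives $\nu>0$.}
We have $\phi_1(0)>0$. By continuous dependence on the initial condition, for some $\epsilon>0$ the solution started at $-\epsilon I$ exists up to time $1$ and is then positive definite. Since all points of $\Sa_r^0$ are admissible, so is $-\epsilon I$. By Step 1, the symmetric matrix
\begin{equation}\label{sign}
(\Pinf+\epsilon I)^{-1}-\SS_t\ =\ (\Pinf+\epsilon I)^{-1}\,\CC_t(-\epsilon I)
\end{equation}
is never singular. It is continuous in $t$ and positive definite at $t=0$, so it is positive definite for all $t\geq0$. Hence $\SS_\infty^{-1}\geq\Pinf+\epsilon I$, that is, $\nu\geq\epsilon>0$.

\medskip
\noindent\textbf{Step 3: the estimates.}
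As $\CC_0(Q)=I$, we may take $t>0$. Let $Q\in\Sa_r^0$ and $x\in\RR^r$, and put $u=\CC_t(Q)x$ and $z=\SS_tx$. Since $\SS_t^{-1}-\Pinf\geq\SS_\infty^{-1}-\Pinf\geq\nu I$, we have
\[
z'u=z'\left(\SS_t^{-1}-\Pinf+Q\right)z\ \geq\ \nu|z|^2,\qquad\text{and so}\qquad|z|\leq|u|/\nu.
\]
Now $x=\SS_t^{-1}z$ and $\SS_t\geq\SS_\delta$ for $t\geq\delta$, which gives \eqref{est-1}. Also $x=u-(Q-\Pinf)z$, which gives the first inequality in \eqref{est-2}. The second holds because $\Pinf-\Pinf^-\geq\nu I$. The bounds on $E_t(Q)$ follow from \eqref{floquet}, and the proof is complete.\qed

\appendix
\section{Appendix: Derivation of Corollary~\ref{cor-ext}}

Step 1 uses only $\Lambda(\Pinf)=0$, so it applies unchanged. The linearisation of $\Lambda$ at $\Pinf$ is $X\mapsto BX+XB'$, whose eigenvalues have negative real parts. Hence $\Pinf$ has an open neighbourhood in $\Sa_r$ consisting of admissible points. The flow $\phi_t(0)$ enters this neighbourhood. By continuous dependence, so does $\phi_t(-\epsilon I)$ for small $\epsilon>0$. Thus $-\epsilon I$ is admissible, and the argument following \eqref{sign} gives $\SS_\infty\leq(\Pinf+\epsilon I)^{-1}$. Under \eqref{H}, this inequality holds for $\epsilon=\nu$ by the definition of $\nu$.

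Take any $\epsilon>0$ satisfying the inequality, and put $Y=\Pinf+\epsilon I$. The matrix $T=Y^{1/2}\SS_tY^{1/2}$ satisfies $0\leq T\leq I$. Therefore $T^2\leq T$, that is, $\SS_tY\SS_t\leq\SS_t$. With $u=\CC_t(Q)x$ and $z=\SS_tx$ as in Step 3, this says $z'x\geq z'Yz$, whence
\[
|z|\,|u|\ \geq\ z'u=z'x+z'(Q-\Pinf)z\ \geq\ \epsilon|z|^2+z'Qz.
\]
It follows that $|z|\leq|u|/\epsilon$, and that
\[
|Qz|^2\ \leq\ \Vert Q\Vert\,z'Qz\ \leq\ \Vert Q\Vert\left(|z|\,|u|-\epsilon|z|^2\right)\ \leq\ \frac{\Vert Q\Vert}{4\epsilon}\,|u|^2.
\]
Both bounds in \eqref{est-3} now follow from $x=u-(Q-\Pinf)z=u+\Pinf z-Qz$.\qed

\begin{thebibliography}{99}

\bibitem{BDM} A.N. Bishop and P. Del Moral. An explicit Floquet-type representation of Riccati aperiodic exponential semigroups. arXiv:1805.02127 (2018).

\bibitem{Bucy} R.S. Bucy. Global theory of the Riccati equation. Journal of Computer and System Sciences, vol. 1, pp. 349--361 (1967).

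\bibitem{BRC} R.S. Bucy and J. Rodriguez-Canabal. A negative definite equilibrium and its induced cone of global existence for the Riccati equation. SIAM Journal on Mathematical Analysis, vol. 3, pp. 644--646 (1972).

\bibitem{CWW} F.M. Callier, J. Winkin and J.L. Willems. Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction. International Journal of Control, vol. 59, pp. 983--1000 (1994).

\bibitem{DH1} P. Del Moral and E. Horton. Quantum harmonic oscillators and Feynman-Kac path integrals for linear diffusive particles. arXiv:2106.14592 (2021).

\bibitem{DH2} P. Del Moral and E. Horton. A note on Riccati matrix difference equations. arXiv:2107.12918 (2021).

\bibitem{Kucera} V. Ku\v{c}era. A review of the matrix Riccati equation. Kybernetika, vol. 9, pp. 42--61 (1973).

\bibitem{KS} H. Kwakernaak and R. Sivan. Linear Optimal Control Systems. Wiley-Interscience (1972).

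\bibitem{Lainiotis} D.G. Lainiotis. Partitioned Riccati solutions and integration-free doubling algorithms. IEEE Transactions on Automatic Control, vol. 21, pp. 677--689 (1976).

\bibitem{LR} P. Lancaster and L. Rodman. Algebraic Riccati Equations. Oxford University Press (1995).

\bibitem{LT} F. Liu and P. Tsiotras. Optimal covariance steering for continuous-time linear stochastic systems with additive noise. arXiv:2206.11201 (2022).

\bibitem{LKF} L. Ljung, T. Kailath and B. Friedlander. Scattering theory and linear least squares estimation, Part I: Continuous-time problems. Proceedings of the IEEE, vol. 64, pp. 131--139 (1976).

\bibitem{PTB} A. Prach, O. Tekinalp and D.S. Bernstein. Infinite-horizon linear-quadratic control by forward propagation of the differential Riccati equation. IEEE Control Systems Magazine, vol. 35, no. 2, pp. 78--93 (2015).

\bibitem{Reid} W.T. Reid. Riccati Differential Equations. Academic Press (1972).

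\end{thebibliography}

\end{document}
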